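# Signal Thresholds for Variable Selection in High-Dimensional Heteroscedastic Regression with Time Series Errors and Mixing Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study variable selection in a sparse linear regression whose error is a time series multiplied by a scale function with sparse log-linear form. For Gaussian errors with memory parameter $0\le d<1/2$, the consistency theorem of Chiou, Guo and Ing (2020) needs dispersion coefficients larger than $n^{-(1-2d)/36}$ and regression coefficients bounded away from zero. We propose an iterated greedy procedure that selects the dispersion variables whenever their coefficients are of larger order than $(\log p/n)^{1/2}$, where $p$ is the larger of the dimension and the sample size $n$. This holds for every $d<1/2$ and for martingale difference errors, with no lower bound on the regression coefficients and no small-ball condition. We assume moment bounds, a sparse invertibility condition, and $\beta$-mixing exogenous covariates. With tuning based on $d$, the threshold for the regression variables is $(\log p/n)^{1/2}+n^{d-1/2}$. For Gaussian covariates common to both functions, bounded sparsity and polynomial dimension, it is $n^{(d-1)/2}$ up to a logarithmic factor. Minimax lower bounds match all three thresholds. A weaker improvement is proved without mixing.

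Keywords: Heteroscedasticity, Long-range dependence, Minimax lower bound, Orthogonal greedy algorithm

## 1 Introduction

Consider the regression model

$$y_t=\beta_0+\sum_{j=1}^{p_{\rm L}}\beta_jx_{tj}+\eta_t,\qquad \eta_t=\sigma_t\epsilon_t,\qquad \sigma_t^2=\exp\Big\{\alpha_0+\sum_{j=1}^{p_{\rm D}}\alpha_jz_{tj}\Big\},\tag{1}$$

for $t=1,\dots,n$, where $p_{\rm L}$ and $p_{\rm D}$ may far exceed $n$. All coefficients, including the intercepts, are unknown and may vary with $n$. Write $x_t=(1,x_{t1},\dots,x_{tp_{\rm L}})^\top$ and $z_t=(1,z_{t1},\dots,z_{tp_{\rm D}})^\top$. We wish to recover $N_{\rm L}=\{j\ge1:\beta_j\ne0\}$ and $N_{\rm D}=\{j\ge1:\alpha_j\neq0\}$ under either of two specifications.

> **Model I.** $\{\epsilon_t\}$ is independent of $\{(x_t,z_t)\}$.
>
> **Model II.** $\{\epsilon_t,\mathcal F_t\}$ is a martingale difference sequence, $(x_t,z_t)$ is $\mathcal F_{t-1}$-measurable, and $\{z_t\}$ is independent of $\{\epsilon_t\}$.

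Model II accommodates lagged responses and GARCH effects. The leading case of Model I is the linear process $\epsilon_t=\sum_{j\ge0}\psi_jw_{t-j}$ with i.i.d. standardized innovations and $\psi_0=1$. Its coefficients are either summable ($d=0$) or $O(j^{d-1})$ with $0<d<1/2$.

Chiou et al. (2020) studied this problem with a two-stage method, Twohit, built on the orthogonal greedy algorithm (OGA; Temlyakov, 2000; Ing and Lai, 2011). Their Theorem 2 recovers $N_{\rm L}$ when the nonzero $|\beta_j|$ exceed $n^{-(1-2d)/4}$ by a power of $n$. Their Theorem 3 recovers $N_{\rm D}$ when the nonzero $|\beta_j|$ stay away from zero, the small-ball condition $P(\eta_t^2<u)\le Cu^\tau$ holds, and the nonzero $|\alpha_j|$ exceed $n^{-\kappa/2}$ for some $\kappa<(1-2d)/(2+8/\tau)$. Gaussian errors have $\tau=1/2$, so the exponent $\kappa/2$ is below $1/36$ and vanishes as $d\to1/2$.

Sharper results are known for independent errors. Put

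$$p=\max\{p_{\rm L},p_{\rm D},n\},\qquad \lambda=(n^{-1}\log p)^{1/2}.$$

For i.i.d. Gaussian errors, Sharpnack and Kolar (2014) show that some local minimizer of a penalized pseudo-likelihood recovers $N_{\rm D}$ at any signal strength of larger order than $\lambda$. They require the total squared error of the fitted mean to be $o_p(n^{1/2})$. Under long memory the intercept alone contributes an error of order $n^{2d}$, so this requirement excludes $d\ge1/4$. Daye et al. (2012), Zhou and Zou (2023), and Peng et al. (2023) give other selection methods for heteroscedastic models. Han and Tsay (2020) and Ing (2020) allow serial dependence but consider only the regression function.

This paper determines the order of the signal strength needed when heteroscedasticity and long memory occur together. Table 1 gives the results in a representative case: Model I with a linear error process, bounded coefficients and sparsity, polynomial $p$, and geometrically mixing covariates satisfying (C1) below, with bounded moments of all orders for the covariates, $\epsilon_t$ and $\sigma_t^{\pm1}$.

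Table 1: Orders of the signal strength needed for consistent selection.

| Target | Chiou et al. (2020), Gaussian errors | This paper | Lower bound |
|---|---|---|---|
| $N_{\rm D}$ | $n^{-(1-2d)/36}$ | $\lambda$ | $\lambda$ |
| $N_{\rm L}$, general covariates | $n^{-(1-2d)/4}$ | $\lambda+n^{d-1/2}$ | $\lambda+n^{d-1/2}$ |
| $N_{\rm L}$, Gaussian $x_t=z_t$ | $n^{-(1-2d)/4}$ | $n^{(d-1)/2}\log n$ | $\lambda+n^{(d-1)/2}$ |

In this setting, long memory has no effect on the threshold for $N_{\rm D}$, while its effect on $N_{\rm L}$ depends on the design. The reason is the term $\bar\epsilon\sigma_t$, where $\bar\epsilon$ is the sample mean of the errors. The interaction of the scale function with long memory is known in low-dimensional and nonparametric regression; see Guo and Koul (2008), Kulik and Raimondo (2009), and Kulik and Wichelhaus (2011). We treat $\bar\epsilon$ as a parameter and estimate it along with the two functions. We are not aware of earlier results giving the thresholds in Table 1 for $d>0$.

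Section 2 describes the procedure. Sections 3.1 and 3.2 establish its consistency, and Section 3.3 gives the lower bounds. Chiou et al. (2020) assume neither mixing nor our negative moments of $\sigma_t$, so Section 3.4 adds a weaker improvement that avoids both. Section 4 concludes, and the appendices contain the proofs.

The following notation is used. The matrices $X$ and $Z$ have rows $x_t^\top$ and $z_t^\top$ and columns $X_j$ and $Z_j$, $j\ge0$. For $n$-vectors, $\langle a,b\rangle=n^{-1}a^\top b$ and $\|a\|_n^2=\langle a,a\rangle$, and products, quotients and functions are taken coordinatewise. For a matrix $\Gamma$, $\|\Gamma\|_\infty$ is the largest absolute row sum, and $\Gamma^{-1}(J)$ is the inverse of the principal submatrix indexed by $J$. Finally, $s=1+\max\{\sharp(N_{\rm L}),\sharp(N_{\rm D})\}$.

## 2 Methodology

The basic step is OGA, stopped where the residual is least correlated with the candidate variables. Stopping by residual correlations was studied by Cai and Wang (2011). We take the minimum along the path, which requires no knowledge of the noise level.

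**Algorithm 1: The greedy fit $\mathcal G_W(u)$ of a response $u$ on a design $W$**

1. (OGA). Fix an integer $K$ and let $J_0=\emptyset$. For $k=0,\dots,K$, let $b_k$ be a least squares coefficient vector supported on $J_k$, and put $g_k=\max_j|\langle W_j,u-Wb_k\rangle|$. Obtain $J_{k+1}$ by adding to $J_k$ an index attaining this maximum.
2. (Stop). Return as $\mathcal G_W(u)$ the $b_k$ with the smallest $g_k$.

To motivate the full procedure, define

$$\bar\epsilon=\frac1n\sum_{t=1}^n\epsilon_t,\quad v=\|\epsilon-\bar\epsilon\|_n,\quad e=\frac{\epsilon-\bar\epsilon}{v},\quad \mu=\frac{\bar\epsilon}{v},\quad S=v\sigma .$$

Let $\alpha^*$ be $\alpha$ with $\log v^2$ added to its intercept. Then

$$y=X\beta+\mu S+Se,\qquad S^2=\exp(Z\alpha^*),\qquad \sum_te_t=\sum_t(e_t^2-1)=0.\tag{2}$$

Since $e$ and $e^2-1$ are exactly centered, they are nearly orthogonal to weakly dependent exogenous series, however persistent the errors are. The persistence enters through $\mu S$, so we use an estimate of $S$ as an extra regressor. We alternate this fit with a greedy version of the scoring step of Harvey (1976), and call the result iterated greedy scoring (IGS).

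**Algorithm 2: IGS**

1. (Start). Let $R=y-X\mathcal G_X(y)$. Let $\tilde a$ minimize the convex function
$$L(a)=n^{-1}\sum_{t=1}^n\{z_t^\top a+R_t^2\exp(-z_t^\top a)\}$$
subject to $\|a\|_1\le\log n$. Set $a^{(0)}=\mathcal G_Z(Z\tilde a)$.

2. (Iterate). Fix $\rho\ge\lambda$ and let $\mathcal M=\lambda\mathbb Z\cap[-\rho,\rho]$. For $k=1,\dots,T=\lceil\log_2n\rceil$, put $\hat S=\exp(Za^{(k-1)}/2)$ and compute
$$b(m)=\mathcal G_X(y-m\hat S),\qquad R(m)=y-m\hat S-Xb(m),\qquad m\in\mathcal M.$$
Let $\hat m$ minimize $\|R(m)\|_n$, and set
$$a^{(k)}=\mathcal G_Z\big(Za^{(k-1)}+R(\hat m)^2/\hat S^2-1\big).$$

3. (Trim). Let $\hat\alpha=a^{(T)}$, and let $\hat\beta$ be $b(\hat m)$ from the last iteration. Given thresholds $\vartheta_{\rm L},\vartheta_{\rm D}$, output
$$\hat N_{\rm L}=\{j\ge1:|\hat\beta_j|>\vartheta_{\rm L}\},\qquad \hat N_{\rm D}=\{j\ge1:|\hat\alpha_j|>\vartheta_{\rm D}\}.$$

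For $\rho\le1$, IGS requires one convex program and $O(n^{1/2}\log n)$ runs of Algorithm 1.

## 3 Theoretical Properties

### 3.1 Consistency of IGS in Selecting $N_{\rm D}$

By the *exogenous covariates* we mean all $x_{tj}$ and $z_{tj}$ in Model I, and the $z_{tj}$ in Model II. We impose the following conditions.

**(C1)** The nonconstant covariates have mean zero and unit variance. The matrices $\Gamma_{\rm L}=E(x_tx_t^\top)$ and $\Gamma_{\rm D}=E(z_tz_t^\top)$ do not depend on $t$. For a constant $M\ge1$, both satisfy $\|\Gamma^{-1}(J)\|_\infty\le M$ whenever $\sharp(J)\le2K$.

**(C2)** $\|\beta\|_1=o(n)$ and $\|\alpha\|_1=o(\log n)$.

**(C3)** The ninth absolute moments of $x_{tj},z_{tj},\sigma_t,\sigma_t^{-1}$ and the fourth moments of $\epsilon_t$ are uniformly bounded. For some integer $B=B_n\ge\log n$,
$$\sum_{t=1}^n\Big\{\sum_jP(|x_{tj}|>B)+\sum_jP(|z_{tj}|>B)+P(\max\{\sigma_t,\sigma_t^{-1},|\epsilon_t|\}>B)\Big\}\to0.$$

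**(C4)** $\bar\epsilon=o_p(\rho)$ and $1/v=O_p(1)$.

**(C5)** The exogenous covariates are jointly strictly stationary. For any two of them, $V_t$ and $V_t'$, the $\beta$-mixing coefficients of $\{(V_t,V_t',\sigma_t)\}$ are at most $\pi(k)$, where $\sum_k\pi(k)^{1/3}=O(1)$ and $np^2\pi(B)\to0$. In Model II we also require
$$\max_j n^{-1}\sum_tx_{tj}^4=O_p(1),\qquad \max_{i,j}|\langle X_i,X_j\rangle-(\Gamma_{\rm L})_{ij}|=o_p(1/K).$$

**(C6)** $K/(s\log n)\to\infty$ and $B^{12}K^2\rho\to0$.

We compare these conditions with those of Chiou et al. (2020).

(1). Condition (C1) follows from their (A5) and (A5′) for sets of the same size. Up to ordering, a row of $\Gamma^{-1}(J)$ is $(1,-\gamma^\top)$ divided by a residual variance, where $\gamma$ holds the coefficients from regressing one variable on the others. Their conditions bound $\|\gamma\|_1$ from above and that variance from below.

(2). In Model I, only (C4) restricts the dependence of the errors, which need not be linear, stationary or mixing. For the linear process of Section 1, (C4) holds with $\rho=\lambda+\ell_nn^{d-1/2}$ for any $\ell_n\to\infty$. In Model II one may take $\rho=\lambda$. No small-ball condition or moment of $\log\epsilon_t^2$ is used, so the errors may have an atom at zero.

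(3). Suppose that $p$ is polynomial in $n$, the variables in (C3) have bounded moments of all orders, and $\pi(k)$ decays geometrically. Then $B$ can be an arbitrarily small power of $n$, and (C6) permits $s=n^{(1-2d)/4-\delta}$ for any small $\delta>0$. For Gaussian errors, their Theorem 3 forces $\sharp(N_{\rm L})=O(1)$ and $\sharp(N_{\rm D})=o(n^{(1-2d)/36})$.

**Theorem 1** *Assume Model I or Model II, and* (C1)–(C6). *Then*

$$\max_{j\ge1}|\hat\alpha_j-\alpha_j|=O_p(\lambda).\tag{3}$$

*Consequently, $P(\hat N_{\rm D}=N_{\rm D})\to1$ if $\vartheta_{\rm D}/\lambda\to\infty$ and $|\alpha_j|\ge2\vartheta_{\rm D}$ for all $j\in N_{\rm D}$.*

The rate in (3) does not involve $\rho$, so an upper bound on $d$ that is compatible with (C6) suffices for tuning. The theorem also applies when the $\beta_j$ are too small for $N_{\rm L}$ to be recovered.

### 3.2 Consistency of IGS in Selecting $N_{\rm L}$

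By (2), the regression coefficients are confounded with $\mu$ to the extent that $\sigma_t$ is linear in $x_t$. Let $\varsigma^2={\rm Var}(\sigma_t)$. The number $\nu$ in the next condition measures the nonlinear part of $\sigma_t$.

**(C7)** $\sigma_t=x_t^\top c+\nu\phi_t$, where $\nu=\nu_n>0$, $c$ has at most $s$ nonzero entries, and (C1), (C3) and (C5) remain true when $\phi_t$ is appended to $x_t$.

**Theorem 2** *Under the assumptions of Theorem 1, $\max_{j\ge1}|\hat\beta_j-\beta_j|=O_p(r_n)$ with*

$$r_n=\lambda+\varsigma\rho.\tag{4}$$

*If Model I and* (C7) *hold, the same is true with*

$$r_n=\lambda+\varsigma\min\{\rho,K^{1/2}\lambda/\nu\}.\tag{5}$$

*In either case, $P(\hat N_{\rm L}=N_{\rm L})\to1$ if $\vartheta_{\rm L}/r_n\to\infty$ and $|\beta_j|\ge2\vartheta_{\rm L}$ for all $j\in N_{\rm L}$.*

Since $\varsigma=O(1)$, (4) gives the threshold $\lambda$ in Model II and $\lambda+n^{d-1/2}$ for linear processes in Model I.

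To apply (5), suppose that the covariates are jointly Gaussian, the relevant dispersion variables are among the $x_{tj}$, and $B\ge n^\delta$ for some $\delta>0$. If $N_{\rm D}=\emptyset$, (4) already gives $r_n=\lambda$. Otherwise, let $U_t=\log\sigma_t-\alpha_0/2$ and $\omega^2=EU_t^2>0$. Both $\alpha_0$ and $\omega$ are bounded, by (C3). Choose

$$x_t^\top c=(E\sigma_t)(1+U_t),\qquad \nu^2=(E\sigma_t)^2\{\exp(\omega^2)-1-\omega^2\}\asymp\omega^4.$$

Gaussian integration by parts shows that $\phi_t$ has unit variance and is orthogonal to $x_t$. It is a function of $\sigma_t$, and Taylor's theorem gives $|\phi_t|\le C\exp(C|U_t|/\omega)$. Hence (C7) holds.

Moreover, $\varsigma^2=(E\sigma_t)^2\{\exp(\omega^2)-1\}\asymp\nu$. Bounding the minimum in (5) by a geometric mean gives

$$r_n=O\{\lambda+K^{1/4}(\rho\lambda)^{1/2}\}.\tag{6}$$

In the setting of Table 1, take $K\asymp(\log n)^{3/2}$ and $\rho=\lambda+n^{d-1/2}(\log n)^{1/2}$. Then (6) is $o(n^{(d-1)/2}\log n)$.

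### 3.3 Lower Bounds on the Signal Strength

Let $x_t=z_t$ and $p_{\rm L}=p_{\rm D}=p\ge n$, with $\log p=o(n)$. Let the $x_{tj}$, $j\ge1$, be i.i.d., either standard normal or uniform on $\{-1,1\}$. Let $\epsilon_t$ be the Gaussian linear process with $\sum_j\psi_ju^j=(1-u)^{-d}$, independent of the covariates, where $0\le d<1/2$ is known.

Consider parameters with all coefficients in $[-1,1]$ and at most one nonzero slope in each function. Let $\mathcal P_{\rm D}(r)$ contain those with $|\alpha_j|\ge r$ on $N_{\rm D}$, and $\mathcal P_{\rm L}(r)$ those with $|\beta_j|\ge r$ on $N_{\rm L}$.

**Theorem 3** *There is $c>0$, depending only on $d$, such that for all large $n$ and all selection rules $\tilde N_{\rm D},\tilde N_{\rm L}$,*

$$\sup_{\mathcal P_{\rm D}(c\lambda)}P(\tilde N_{\rm D}\ne N_{\rm D})\ge\frac14,\qquad \sup_{\mathcal P_{\rm L}(cr_n^*)}P(\tilde N_{\rm L}\ne N_{\rm L})\ge\frac14 .$$

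*Here $r_n^*=\lambda+n^{(d-1)/2}$ for the normal design and $r_n^*=\lambda+n^{d-1/2}$ for the binary design.*

For polynomial $p$ these models belong to the setting of Table 1. Theorems 1 and 2 allow arbitrary sequences of parameters, so they hold uniformly over these classes.

### 3.4 Selection without Mixing Conditions

Algorithm 1 also improves the two-stage scheme of Chiou et al. (2020), which regresses truncated log squared residuals on $Z$. Using $K_{\rm L}$ and $K_{\rm D}$ steps, respectively, define

$$\check\beta=\mathcal G_X(y),\qquad \check\alpha=\mathcal G_Z\big(\log\max\{(y-X\check\beta)^2,D^2\}\big).$$

**Theorem 4** *Assume* (1) *and* (C2). *For $i\in\{{\rm L},{\rm D}\}$, suppose that $K_i/\{(1+\sharp(N_i))\log n\}\to\infty$, that* (C1) *holds for $\Gamma_i$ with $K=K_i$, and that the sample version of $\Gamma_i$ has maximal entrywise error $o_p(1/K_i)$. Suppose also that $\sup_tP(\eta_t^2<u)\le Cu^\tau$ for $u>0$, and that*

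$$\max_{t,j}|x_{tj}|=O_p(B),\quad \max_j|\langle X_j,\eta\rangle|=O_p(\zeta_{\rm L}),\quad \max_j|\langle Z_j,\log\epsilon^2-c_\epsilon\rangle|=O_p(\zeta_{\rm D}),$$

*where $c_\epsilon$ is a constant and $\zeta_{\rm L},\zeta_{\rm D}\ge1/n$. If $BK_{\rm L}\zeta_{\rm L}=o(D)$, then for every $0<r<\min\{1,\tau\}$,*

$$\|\check\beta-\beta\|_\infty=O_p(\zeta_{\rm L}),\qquad \max_{j\ge1}|\check\alpha_j-\alpha_j|=O_p(\zeta_{\rm D}+D^r).$$

These hypotheses follow from those of Theorem 3 of Chiou et al. (2020), with all moments finite in their (A1), provided their iteration bounds are of larger order than the sparsities times $\log n$. Their Lemmas A.1, A.2, S1.1 and S1.2 allow $D=n^{d-1/2+\delta}$ for any $\delta>0$, and $\zeta_{\rm D}=n^{-1/2}p_{\rm D}^{1/q_3}$, where $q_3$ is the moment order in their (A1′).

For Gaussian errors, thresholding $\check\alpha$ therefore recovers $N_{\rm D}$ at any signal strength of larger order than $n^{-(1-2d)/4+\delta}+\zeta_{\rm D}$.

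## 4 Concluding Remarks

With mixing exogenous covariates and suitable moments, dispersion variables can be selected at the independent-data threshold for every $d<1/2$. The threshold for regression variables depends on how well the scale function can be distinguished from a linear function. Binary covariates can make the two identical, which gives the order $n^{d-1/2}$. Gaussian covariates leave a quadratic difference, which gives $n^{(d-1)/2}$.

The Gaussian upper and lower bounds differ by a logarithmic factor. We have not optimized the power of $B$ in (C6), and we have not studied data-driven tuning or finite-sample performance. The optimal thresholds when the covariates themselves have long memory are not settled here.

## Appendix A Proofs of Theorems 1 and 2

We write $a\lesssim b$ for $a\le Cb$ with $C$ independent of $n$ and of the iteration. For a design $W$, define

$$|h|_W=\max\{\|h\|_\infty,\ \|h\|_1/K,\ \|Wh\|_n/K^{1/2}\}.$$

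The first lemma is deterministic. The geometric decrease in its proof is standard for greedy methods (Shalev-Shwartz et al., 2010). Passing from residual correlations to sup-norm error is an idea used for the Lasso by Lounici (2008).

**Lemma A.1** *Suppose that $\hat\Gamma=W^\top W/n$ satisfies*

$$\max_j\hat\Gamma_{jj}\le2,\qquad \max_{\sharp(J)\le2K}\|\hat\Gamma^{-1}(J)\|_\infty\le2M,\tag{A.1}$$

*and that $k_0=\lfloor K/2\rfloor\ge16Ms\log n$. Let $b$ have at most $s$ nonzero entries and $\|b\|_1\le n$. Then, for every $u$,*

$$|\mathcal G_W(u)-b|_W\lesssim\zeta+n^{-1},\qquad\text{where }\zeta=\max_j|\langle W_j,u-Wb\rangle|.$$

PROOF. Put $\xi=u-Wb$, $h_k=b-b_k$, $R_k=\xi+Wh_k$, and $D_k=\|R_k\|_n^2-\|\xi\|_n^2$. Each $h_k$ has at most $2K$ nonzero entries, so (A.1) gives $\|Wh_k\|_n^2\ge\|h_k\|_2^2/(2M)$. Hence

$$D_k=\|Wh_k\|_n^2+2\langle\xi,Wh_k\rangle\ge\frac{\|h_k\|_2^2}{2M}-2\zeta(2K)^{1/2}\|h_k\|_2\ge-4MK\zeta^2.$$

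The residual $R_k$ is orthogonal to the columns in $J_k$, and $h_k$ has at most $s$ nonzero entries outside $J_k$. Therefore

$$D_k=2\langle R_k,Wh_k\rangle-\|Wh_k\|_n^2\le2g_ks^{1/2}\|h_k\|_2-\frac{\|h_k\|_2^2}{2M}\le2Msg_k^2.$$

A greedy step gives $D_{k+1}\le D_k-g_k^2/2$. The positive part of $D_k$ thus contracts by the factor $1-1/(4Ms)$ at each step. Since $D_0\le3n^2+\zeta^2$, we get $D_{k_0}\le3(\zeta+n^{-1})^2$. With $g=\min_kg_k$, summing the decrements from $k_0$ to $K-1$ yields

$$Kg^2/4\le D_{k_0}-D_K\le3(\zeta+n^{-1})^2+4MK\zeta^2 .$$

So $h=\mathcal G_W(u)-b$ satisfies $\|\hat\Gamma h\|_\infty\le g+\zeta\lesssim\zeta+n^{-1}$. Applying (A.1) on the support of $h$ bounds $\|h\|_\infty$. The other two bounds follow from $\|h\|_1\le2K\|h\|_\infty$ and $\|Wh\|_n^2\le\|h\|_1\|\hat\Gamma h\|_\infty$. □

Let $\mathcal H$ be the family of series $V_tV_t'\sigma_t^i$, $i\in\{-1,0,1\}$, and $V_t\sigma_t^2$, where $V_t,V_t'$ range over the exogenous covariates and the constant 1.

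**Lemma A.2** *Assume* (C3), (C5) *and* (C6). *For each $A>0$ there is $C_A$ such that*

$$P\Big(\max_{f\in\mathcal H}|\langle\xi,f-Ef_1\rangle|>C_A\lambda\Big)\to0$$

*uniformly over nonrandom $\xi$ with $\|\xi\|_n\le A$ and $\|\xi\|_\infty\le AB^2$.*

PROOF. Let $\bar f_t=f_t1_{\{|f_t|\le B^3\}}$. Each $f_t$ has at most three factors. By (C3), it has a bounded third absolute moment, and $f_t=\bar f_t$ for all $f$ and $t$ with probability tending to one. The Cauchy–Schwarz inequality gives $|Ef_1-E\bar f_1|\lesssim n^{-1/2}$. It therefore suffices to treat $\sum_t\xi_t(\bar f_t-E\bar f_t)$.

Cut $\{1,\dots,n\}$ into consecutive blocks of length $B$, the last possibly shorter, and treat odd and even blocks separately. We use two standard facts (Rio, 2017). By Berbee's coupling, the block sums of one parity agree with independent variables having the same marginal laws, outside an event of probability at most $n\pi(B)$. By Davydov's inequality, $|{\rm Cov}(\bar f_t,\bar f_{t+k})|\lesssim\pi(k)^{1/3}$ for $k\ge1$.

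The variances of the block sums thus total $O(n)$, and each block sum is at most $2AB^6$ in absolute value. Since $B^6\lambda\to0$, Bernstein's inequality bounds the probability of a deviation $Cn\lambda$ by $2p^{-3}+n\pi(B)$ when $C$ is large. A union bound over the $O(p^2)$ members of $\mathcal H$ finishes the proof. □

We next condition on the errors and use the randomness of the covariates, as Chiou et al. (2020) do in their Lemma S1.2; see also Sancetta (2016).

**Lemma A.3** *Under the assumptions of Theorem 1, for every $\delta>0$ there is $A$ such that, for large $n$, the following hold on an event $\mathcal E$ of probability at least $1-\delta$.*

(a) *$X$ and $Z$ satisfy* (A.1), *$|\mu|\le\rho$, $A^{-1}\le v\le A$, $\|S\|_n\le A$, and $\|\alpha^*\|_1\le\log n$.*

(b) *All $|x_{tj}|,|z_{tj}|,S_t,S_t^{-1},|e_t|$ are at most $AB$.*

(c) *For all $j,k\ge0$, the absolute values of $\langle X_jS,e\rangle$, $\langle Z_jS^2,e\rangle$, $\langle Z_jZ_k,e\rangle$ and $\langle Z_jZ_k,e^2-1\rangle$ are at most $A\lambda$.*

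(d) *For all $j,k\ge0$, $|\langle Z_jX_k/S,e\rangle|\le AB^3\lambda$.*

PROOF. By (C5) and Lemma A.2 with $\xi_t\equiv1$, both sample Gram matrices have maximal entrywise error $o_p(1/K)$. Then (C1) and a Neumann series give (A.1). The rest of (a), and (b), follow from (C2)–(C4).

For $\xi=e$ and $\xi=e^2-1$, (C3) and (C4) give $\|\xi\|_n=O_p(1)$ and $\|\xi\|_\infty=O_p(B^2)$. These vectors are independent of the exogenous covariates, and their coordinates sum to zero. Applying Lemma A.2 conditionally on $\{\epsilon_t\}$ gives $\max_{f\in\mathcal H}|\langle\xi,f\rangle|=O_p(\lambda)$. This proves (c) and (d), except for the terms containing $X$ in Model II.

In Model II, $\bar\epsilon=O_p(n^{-1/2})$, so it remains to show that

$$\max_j|\langle X_j\sigma,\epsilon\rangle|=O_p(\lambda),\qquad \max_{j,k}|\langle Z_jX_k/\sigma,\epsilon\rangle|=O_p(B^3\lambda).\tag{A.2}$$

For a locally square integrable martingale with differences $d_t$, Theorem 2.1 of Bercu and Touati (2008) states that

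$$P\Big(\Big|\sum_td_t\Big|\ge a,\ \sum_t\{d_t^2+E(d_t^2|\mathcal F_{t-1})\}\le b\Big)\le2\exp\{-a^2/(2b)\}.$$

Put $H_t=\epsilon_t^2+E(\epsilon_t^2|\mathcal F_{t-1})$. By Jensen's inequality and independence, $E(\sigma_t^4H_t^2)\le4E\sigma_t^4E\epsilon_t^4=O(1)$. The Cauchy–Schwarz inequality and (C5) give $\max_j\sum_tx_{tj}^2\sigma_t^2H_t=O_p(n)$. By (C3), $\max_{j,k}\sum_tz_{tj}^2x_{tk}^2\sigma_t^{-2}H_t=O_p(nB^6)$. The martingale inequality and a union bound now give (A.2). □

From here on we work on $\mathcal E$ with $n$ large, and constants may depend on $A$. The next two lemmas are deterministic, so they apply to data-dependent iterates.

**Lemma A.4** *On $\mathcal E$, $|a^{(0)}-\alpha^*|_Z\lesssim B^3(\lambda+K\rho^2)^{1/2}$.*

PROOF. Let $b^0=\mathcal G_X(y)$. By (2) and Lemma A.1, $|b^0-\beta|_X\lesssim\rho$. Hence $R=Se+\Delta_0$, where $\Delta_0=X(\beta-b^0)+\mu S$ and $\|\Delta_0\|_n^2\lesssim K\rho^2$. Put $q=R^2/S^2=(e+\Delta_0/S)^2$. Expanding the square and using (b)–(d),

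$$\max_j|\langle Z_j,q-1\rangle|\lesssim\lambda+B^3K\lambda\rho+B^3K\rho^2\lesssim B^3(\lambda+K\rho^2).$$

Let $u=Z(\tilde a-\alpha^*)$. We have $\|\tilde a-\alpha^*\|_1\le2\log n\le2B$, and so $\|u\|_\infty\lesssim B^2$. Since $\alpha^*$ is feasible,

$$0\ge L(\tilde a)-L(\alpha^*)=-\langle q-1,u\rangle+\langle q,\exp(-u)-1+u\rangle.$$

The inequality $\exp(-x)-1+x\ge x^2/(2+|x|)$, valid for all real $x$, now gives $\langle q,u^2\rangle\lesssim B^6(\lambda+K\rho^2)$. Using $e^2\le2q+2\Delta_0^2/S^2$ and (c),

$$\|u\|_n^2\le2\langle q,u^2\rangle+2\langle\Delta_0^2/S^2,u^2\rangle+|\langle e^2-1,u^2\rangle|\lesssim B^6(\lambda+K\rho^2).$$

Apply Lemma A.1 to the response $Z\tilde a$ with $b=\alpha^*$, for which $\zeta\le2^{1/2}\|u\|_n$. □

**Lemma A.5** *There is $C_1\ge1$ such that, on $\mathcal E$, if $\theta\ge\lambda$, $B^3K\theta\le1$ and $|a^{(k-1)}-\alpha^*|_Z\le\theta$, then*

$$|a^{(k)}-\alpha^*|_Z\le C_1(\lambda+B^3K\theta^2).$$

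PROOF. Let $u=Z(a^{(k-1)}-\alpha^*)$. Then $\hat S=S\exp(u/2)$, $\|u\|_n^2\le K\theta^2$, and $\|u\|_\infty\le ABK\theta\le1$. Taylor's theorem, (b) and (c) give

$$\|\hat S-S\|_n\lesssim BK^{1/2}\theta,\qquad |\langle Se,\hat S-S\rangle|\lesssim K\lambda\theta+B^3K\theta^2\lesssim B^3K\theta^2.\tag{A.3}$$

We first examine the regression step. For $m\in\mathcal M$,

$$y-m\hat S=X\beta+Se+(\mu-m)S-m(\hat S-S).\tag{A.4}$$

Lemma A.1 therefore yields

$$|b(m)-\beta|_X\lesssim\lambda+|\mu-m|+\rho BK^{1/2}\theta\lesssim\rho.\tag{A.5}$$

Write $R(m)=Se+\Delta(m)$, where

$$\Delta(m)=X\{\beta-b(m)\}+(\mu-m)S-m(\hat S-S).\tag{A.6}$$

By (c), (A.3) and (A.5), $|\langle Se,\Delta(m)\rangle|\lesssim K\lambda\rho+\rho B^3K\theta^2$ for all $m\in\mathcal M$. Since $|\mu|\le\rho$, some $m^*\in\mathcal M$ satisfies $|m^*-\mu|\le\lambda$. For this point, (A.5) gives $\|\Delta(m^*)\|_n^2\lesssim K\lambda^2+\rho^2B^2K^2\theta^2$. The definition of $\hat m$ implies

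$$\|\Delta(\hat m)\|_n^2\le\|\Delta(m^*)\|_n^2+2|\langle Se,\Delta(m^*)\rangle|+2|\langle Se,\Delta(\hat m)\rangle|.\tag{A.7}$$

Writing $\Delta=\Delta(\hat m)$ and using (C6), we obtain

$$\|\Delta\|_n^2\lesssim K(\lambda\rho+\theta^2).\tag{A.8}$$

We turn to the scoring step. Its response minus $Z\alpha^*$ equals

$$u+(e+\Delta/S)^2\exp(-u)-1=(e^2-1)-(e^2-1)u+2e\Delta/S+Q,\tag{A.9}$$

where

$$Q=e^2\{\exp(-u)-1+u\}+2e(\Delta/S)\{\exp(-u)-1\}+(\Delta/S)^2\exp(-u).$$

By (c), the first two terms on the right of (A.9) have inner products with $Z_j$ of order $\lambda$ and $K\lambda\theta$. By (A.6), the third is controlled by

$$\begin{aligned}|\langle Z_j,e\Delta/S\rangle|&\le\|\beta-b(\hat m)\|_1\max_l|\langle Z_jX_l/S,e\rangle|+2\rho|\langle Z_j,e\rangle|+\rho|\langle Z_je,\exp(u/2)-1\rangle|\\&\lesssim B^3K\lambda\rho+\rho(K\lambda\theta+B^2K\theta^2).\end{aligned}$$

Finally, $|Q_t|\lesssim B^2(u_t^2+\Delta_t^2)$, so (A.8) gives $|\langle Z_j,Q\rangle|\lesssim B^3K(\lambda\rho+\theta^2)$. Since $B^3K\rho\to0$ and $\lambda\le\theta$, these bounds sum to $O(\lambda+B^3K\theta^2)$, uniformly in $j$. Lemma A.1 with $b=\alpha^*$ completes the proof. □

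**Proof of Theorem 1.** Let $\theta_0=C_0B^3(\lambda+K\rho^2)^{1/2}$ be the bound in Lemma A.4. Then $\theta_0/\lambda\to\infty$, and (C6) gives

$$(B^3K\theta_0)^2\lesssim B^{12}K^2\rho(1+K\rho)\to0.$$

For large $n$, therefore, $\theta_0\ge2C_1\lambda$ and $C_1B^3K\theta_0\le1/2$. Define $\theta_k=C_1\lambda+\theta_{k-1}/2$, so that $\lambda\le\theta_k\le\theta_0$. By Lemma A.5 and induction,

$$|a^{(k)}-\alpha^*|_Z\le\theta_k\le2C_1\lambda+2^{-k}\theta_0\qquad\text{on }\mathcal E.\tag{A.10}$$

The right-hand side is $O(\lambda)$ for $k\ge T-1$. The vectors $\alpha^*$ and $\alpha$ have the same slopes, and $\delta$ in Lemma A.3 is arbitrary, so (3) follows. Selection is correct whenever the error in (3) is below $\vartheta_{\rm D}$. □

**Proof of Theorem 2.** Consider the last iteration. By (A.10), the bounds in the proof of Lemma A.5 hold with $\theta\asymp\lambda$. In particular, (A.3) and (C6) give

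$$\rho\|\hat S-S\|_n\lesssim\lambda,\qquad \rho|\langle Se,\hat S-S\rangle|\lesssim\lambda^2.\tag{A.11}$$

Let $\bar S$ be the sample mean of $S$. Apply Lemma A.1 to (A.4) at $m=\hat m$, taking for $b$ the vector $\beta$ with $(\mu-\hat m)\bar S$ added to its intercept. This gives

$$\max_{j\ge1}|\hat\beta_j-\beta_j|\lesssim\lambda+|\mu-\hat m|\,\|S-\bar S\|_n.\tag{A.12}$$

Markov's inequality gives $\|S-\bar S\|_n=O_p(\varsigma)$, and $|\mu-\hat m|\le2\rho$ on $\mathcal E$. This proves (4).

Under (C7), Lemma A.3 also applies to the design $\tilde X=(X,\phi)$, and we include its conclusions in $\mathcal E$. Write

$$F(m)=X\{\beta-b(m)\}+(\mu-m)S=\tilde X\gamma(m).$$

The vector $\gamma(m)$ has at most $K+2s+1\le2K$ nonzero entries, and its last entry is $(\mu-m)v\nu$. By (A.1) and (c) for $\tilde X$,

$$\nu|\mu-m|\lesssim\|\gamma(m)\|_2\lesssim\|F(m)\|_n,\qquad |\langle Se,F(m)\rangle|\lesssim K^{1/2}\lambda\|F(m)\|_n.$$

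By (A.5), $\|F(m^*)\|_n\lesssim K^{1/2}\lambda$. Substituting $\Delta(m)=F(m)-m(\hat S-S)$ into (A.7) and using (A.11),

$$\|F(\hat m)\|_n^2\lesssim K\lambda^2+K^{1/2}\lambda\|F(\hat m)\|_n.$$

Hence $|\mu-\hat m|\lesssim K^{1/2}\lambda/\nu$, and (A.12) yields (5). The selection statement follows as in Theorem 1. □

## Appendix B Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Let $\Sigma$ be the covariance matrix of $(\epsilon_1,\dots,\epsilon_n)^\top$. We claim that

$$\|\Sigma^{-1}\|_2\le2,\qquad \mathbf 1^\top\Sigma^{-1}\mathbf 1\lesssim n^{1-2d},\tag{B.1}$$

where $\|\cdot\|_2$ is the spectral norm. The first bound holds because $|1-\exp(i\omega)|^{-2d}\ge1/2$ at all frequencies.

For the second, write $\epsilon=\Psi w$, so that $\Sigma=\Psi\Psi^\top$. For $1\le t\le n$, let $g_t$ be the coefficient of $u^{t-1}$ in $(1-u)^{d-1}$, and let $g_t=0$ otherwise. Then $\Psi g=\mathbf 1$ and $g_t=O(t^{-d})$. Since $\Psi^\top\Sigma^{-1}\Psi$ is an orthogonal projection, $\mathbf 1^\top\Sigma^{-1}\mathbf 1\le\|g\|_2^2\lesssim n^{1-2d}$.

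We first prove the bounds of order $\lambda$. Let $P_0$ be the law of the data when all coefficients vanish. Let $P_j$ be the law when only $\alpha_j=c_1\lambda$ is nonzero, and put $\Lambda={\rm diag}(\sigma_t)$ under $P_j$. The $\sigma_t$ are i.i.d. with $E\log\sigma_t=0$. The Kullback–Leibler divergence therefore satisfies

$$2{\rm KL}(P_j,P_0)=E\,{\rm tr}(\Sigma^{-1}\Lambda\Sigma\Lambda)-n=n\{(E\sigma_1)^2-1\}+{\rm Var}(\sigma_1)\sum_t\Sigma_{tt}(\Sigma^{-1})_{tt}\lesssim c_1^2\log p.$$

If instead only $\beta_j=c_1\lambda$ is nonzero, (B.1) gives ${\rm KL}(P_j,P_0)\le c_1^2\log p$. By Fano's inequality, any rule for identifying $j$ has maximal error probability at least

$$1-\{\max_j{\rm KL}(P_j,P_0)+\log2\}/\log p.$$

In both cases this exceeds $1/4$ for small $c_1$ and large $n$.

For the remaining terms, let $\sigma_t=\exp(ax_{t1}/2)$. Compare the law $P'$ with zero regression function and the law $P''$ with regression function $m(b_0+b_1x_{t1})$, where $m=c_2n^{d-1/2}$. Put $f_t=1-(b_0+b_1x_{t1})/\sigma_t$. Given the covariates, $y/\sigma$ is normal with covariance $\Sigma$, and its mean is $0$ under $P'$ and $m(\mathbf 1-f)$ under $P''$. By (B.1),

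$${\rm KL}(P'',P')\lesssim m^2(n^{1-2d}+nEf_1^2).$$

For the binary design, take $a=1$, $b_0=\cosh(1/2)$ and $b_1=\sinh(1/2)$. Then $f=0$, and $\beta_1\asymp n^{d-1/2}$ under $P''$.

For the normal design, take $a=n^{-d/2}$, $b_0=1$ and $b_1=a/2$. Then $Ef_1^2\lesssim a^4=n^{-2d}$, and $\beta_1=(c_2/2)n^{(d-1)/2}$ under $P''$.

In both cases ${\rm KL}(P'',P')\le1/2$ for small $c_2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Since $N_{\rm L}$ differs under $P'$ and $P''$, every rule errs with probability at least $1/4$ under one of them. Using the construction that corresponds to the larger term of $r_n^*$ completes the proof. □

**Proof of Theorem 4.** As in Lemma A.3, both designs satisfy (A.1), with their respective values of $K$, with probability tending to one. Lemma A.1 gives $|\check\beta-\beta|_X=O_p(\zeta_{\rm L})$. Hence $R=y-X\check\beta$ satisfies $\|R-\eta\|_\infty\le D$ with probability tending to one.

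On that event, $\tilde R_t=\max\{|R_t|,D\}$ obeys $\tilde R_t\le|\eta_t|+D$ and $|\eta_t|\le\tilde R_t+D\le2\tilde R_t$. Thus $\Theta_t=\log\tilde R_t^2-\log\eta_t^2$ satisfies

$$|\Theta_t|\le2\log(1+2D/|\eta_t|)\lesssim(D/|\eta_t|)^r.$$

Since $r<\tau$, the small-ball condition bounds $E|\eta_t|^{-2r}$ uniformly, so $\|\Theta\|_n=O_p(D^r)$. Finally,

$$\log\tilde R^2=(Z\alpha+c_\epsilon)+(\log\epsilon^2-c_\epsilon)+\Theta.$$

Lemma A.1, with $c_\epsilon$ absorbed into the intercept, gives the result. □

## References

Bercu, B., Touati, A., 2008. Exponential inequalities for self-normalized martingales with applications. The Annals of Applied Probability 18, 1848–1869.

Cai, T.T., Wang, L., 2011. Orthogonal matching pursuit for sparse signal recovery with noise. IEEE Transactions on Information Theory 57, 4680–4688.

Chiou, H.-T., Guo, M., Ing, C.-K., 2020. Variable selection for high-dimensional regression models with time series and heteroscedastic errors. Journal of Econometrics 216, 118–136.

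Daye, Z.J., Chen, J., Li, H., 2012. High-dimensional heteroscedastic regression with an application to eQTL data analysis. Biometrics 68, 316–326.

Guo, H., Koul, H.L., 2008. Asymptotic inference in some heteroscedastic regression models with long memory design and errors. The Annals of Statistics 36, 458–487.

Han, Y., Tsay, R.S., 2020. High-dimensional linear regression for dependent data with applications to nowcasting. Statistica Sinica 30, 1797–1827.

Harvey, A.C., 1976. Estimating regression models with multiplicative heteroscedasticity. Econometrica 44, 461–465.

Ing, C.-K., 2020. Model selection for high-dimensional linear regression with dependent observations. The Annals of Statistics 48, 1959–1980.

Ing, C.-K., Lai, T.L., 2011. A stepwise regression method and consistent model selection for high-dimensional sparse linear models. Statistica Sinica 21, 1473–1513.

Kulik, R., Raimondo, M., 2009. Wavelet regression in random design with heteroscedastic dependent errors. The Annals of Statistics 37, 3396–3430.

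Kulik, R., Wichelhaus, C., 2011. Nonparametric conditional variance and error density estimation in regression models with dependent errors and predictors. Electronic Journal of Statistics 5, 856–898.

Lounici, K., 2008. Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. Electronic Journal of Statistics 2, 90–102.

Peng, P.-H., Chiou, H.-T., Huang, H.-H., Ing, C.-K., 2023. Feature selection for high-dimensional heteroscedastic regression and its application to root cause analysis with manufacturing data. Conference abstract.

Rio, E., 2017. Asymptotic Theory of Weakly Dependent Random Processes. Springer, Berlin.

Sancetta, A., 2016. Greedy algorithms for prediction. Bernoulli 22, 1227–1277.

Shalev-Shwartz, S., Srebro, N., Zhang, T., 2010. Trading accuracy for sparsity in optimization problems with sparsity constraints. SIAM Journal on Optimization 20, 2807–2832.

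Sharpnack, J., Kolar, M., 2014. Mean and variance estimation in high-dimensional heteroscedastic models with non-convex penalties. arXiv:1410.7874.

Temlyakov, V.N., 2000. Weak greedy algorithms. Advances in Computational Mathematics 12, 213–227.

Zhou, L., Zou, H., 2023. Cross-fitted residual regression for high-dimensional heteroscedasticity pursuit. Journal of the American Statistical Association 118, 1056–1065.
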